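# Sizing the Test Set of an Overfitting Meter without a Dependency Tree

Claude

*Autonomous unpublished manuscript*

*A Short Proof of the ease.ml/meter Guarantee*

## Abstract

A test set that is consulted throughout the development of a machine learning (ML) model gradually leaks into that model. The `ease.ml/meter` system of Hubis, Wu, and Zhang limits the leak by answering each of $T$ submissions with one of $m$ signals. Their main theorem says that, if the signals never decrease, protecting the whole session multiplies Hoeffding's single-model bound by only $\binom{m+T}{m}-1$. Its proof counts the nodes of a dependency tree through a recurrence, an induction, and three binomial summations.

In this paper, we prove the theorem without any of these steps. Each arrangement of $m$ arrows and $T-1$ dots describes a rehearsal of the session that uses no test data, and every real submission is the output of some rehearsal. This gives the smaller multiplier $\binom{m+T-1}{m}$. The guarantee for nonuniform error tolerances follows from the same argument.

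## 1 Introduction

ML developers choose their next model after seeing how the last one performed. The new model therefore depends on the test set, and a concentration inequality for fixed models no longer applies to it. Hubis, Wu, and Zhang [7] control this dependence with a *meter* that releases only coarse feedback. Their *regular* meter grades the current submission on a scale from $1$ to $m$. Their *incremental* meter displays the highest grade so far.

**(Motivating Question)** How many labeled test examples keep all $T$ test losses within $\epsilon$ of the true losses, with probability at least $1-\delta$? For the incremental meter, the main theorem of [7] (Theorem 2 there) says that it is enough to have

$$
|D_{test}|>\frac{1}{2\epsilon^2}\ln\frac{2\big(\binom{m+T}{m}-1\big)}{\delta}. \tag{1}
$$

**(Scope)** We prove this theorem for all $m,T\ge1$, all losses in $[0,1]$, and arbitrary adaptive developers. We also cover the regular meter and the nonuniform versions of both meters. The only external result we use is Hoeffding's inequality for one fixed model.

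**Technical Challenges and Contributions.** The work in proving (1) lies in accounting for feedback histories of all lengths. In [7], these histories form a tree whose nodes are sorted by depth $t$ and last signal $k$. The number $h(k,t)$ of nodes of each kind satisfies a recurrence, which is solved by induction with one binomial summation. A second summation runs over $t$, and a third over $k$.

**C1.** We replace this calculation with a language of two commands, "raise the needle" and "show the needle." Raising the needle off the top of the scale ends the session. Histories of every length and every final signal are then produced by rearranging *the same* $m+T-1$ commands, so the binomial coefficient appears by its definition. The complete proof is three short paragraphs (Appendix A.3).

**C2.** The shorter proof gives a smaller multiplier. That multiplier is the best possible among bounds that multiply the single-model failure probability by a function of $m$ and $T$. Varying the number of "raise" commands gives the nonuniform guarantee with no further counting.

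**Relationship with Previous Work.** Like [7], we take a union bound over models fixed in advance. This is the description-length method of Dwork et al. [3] and Blum and Hardt [2]. Our strings of commands are the classical "stars and bars" [5], and the unread end of a string plays the part of the usual slack variable. Neither idea is new. Our contribution is to run these strings as programs against the developer, which makes the tree and its enumeration unnecessary.

**Limitations.** The saving in labels is modest, since the multiplier sits inside a logarithm. We do not revisit the multitenancy and "time travel" extensions of [7].

## 2 Preliminaries

### 2.1 Test Set and Distributional Overfitting

The test set $D_{test}$ consists of $n$ i.i.d. examples from a distribution $\mathcal D_{test}$. The loss takes values in $[0,1]$. For a model $H$, let

$$
\Delta_H=l(H,D_{test})-l(H,\mathcal D_{test})
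$$

be its average test loss minus its expected loss. If $H$ is fixed independently of $D_{test}$, Hoeffding's inequality (Appendix A.1) gives

$$
\Pr\big[|\Delta_H|>\epsilon\big]\le\beta(\epsilon):=2\exp(-2n\epsilon^2). \tag{2}
$$

### 2.2 Developers and Overfitting Signals

A session consists of $T$ submissions $H_1,\dots,H_T$. The meter divides $[0,1]$ into $m$ consecutive ranges and finds the index $I_t\in[m]=\{1,\dots,m\}$ of the range containing $|l(H_t,D_{val})-l(H_t,D_{test})|$. Here $D_{val}$ is the validation set. The meter then displays

$$
S_t=I_t\quad\text{(regular)},\qquad\qquad S_t=\max\{I_1,\dots,I_t\}\quad\text{(incremental)}.
$$

The developer learns about $D_{test}$ only through these signals. Her training data, validation data, environment, and any random choices are independent of $D_{test}$, and we condition on them throughout. She is then a fixed map $U$ from signal sequences to models, with

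$$
H_t=U(S_1,\dots,S_{t-1}).
$$

On sequences that cannot occur, $U$ may be defined arbitrarily. We say that the session *overfits by $\epsilon$* if $|\Delta_{H_t}|>\epsilon$ for some $t\in[T]$.

## 3 Monitoring Overfitting

### 3.1 Rehearsing a Session

Suppose that we show the developer signals written down in advance. We call this a *rehearsal*. Since no test data is involved, (2) applies to the model she ends up with. We therefore need only a short list of rehearsals whose outputs include every real submission.

For the incremental meter, picture a needle that starts at $1$. The command $\uparrow$ raises it by one, and the command $\bullet$ shows its position to the developer. The rehearsal ends when the needle passes $m$.

**Example 1 (A Rehearsal).** Let $m=3$ and $T=5$, so that we have three arrows and four dots to arrange. The string

$$
\bullet\ \uparrow\ \uparrow\ \bullet\ \bullet\ \uparrow\ \bullet
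$$

shows the signals $1,3,3$ and stops at the third arrow, leaving the last dot unread. Its output is $U(1,3,3)$. This is the fourth submission of every real session that begins with those signals.

### 3.2 Regular Meter

For the regular meter, we rehearse every possible history. This is the standard argument, and we include it for completeness.

**Theorem 1 (Regular Meter).** *Let $R=1+m+\dots+m^{T-1}$. A session with the regular meter overfits by $\epsilon$ with probability at most $R\,\beta(\epsilon)$. This probability is below $\delta$ whenever $n>\ln(2R/\delta)/(2\epsilon^2)$.*

See Appendix A.2 for the proof.

**(Comparison to Baseline)** The multiplier in [7, Theorem 1] is $mR$. For $m=5$, $T=10$, and $\epsilon=\delta=0.01$, the requirement drops from about 108K labels to about 100K.

### 3.3 Incremental Meter

For the incremental meter, we rehearse every arrangement of $m$ arrows and $T-1$ dots.

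**Theorem 2 (Incremental Meter).** *A session with the incremental meter satisfies*

$$
\Pr\big[\exists t\in[T]:\ |\Delta_{H_t}|>\epsilon\big]\ \le\ 2\binom{m+T-1}{m}\exp(-2n\epsilon^2). \tag{3}
$$

*In particular, since $\binom{m+T-1}{m}\le\binom{m+T}{m}-1$, this probability is below $\delta$ whenever (1) holds.*

See Appendix A.3 for the proof, which uses nothing about the meter except $1\le S_1\le\dots\le S_T\le m$.

**(Comparison to Baseline)** With the same parameters as above, the multiplier drops from $3002$ to $2002$. The requirement drops from about 66.5K labels to about 64.5K.

### 3.4 Discussion

**(The Initial Model)** The protocol of [7] ends after $T$ submissions, as ours does. Its tree also has a root $H_0$, which is left out of the union bound. One could read $H_0$ as an extra submission that receives a signal before $H_1$ is chosen.

Our proof covers this reading as well. Use $T$ dots, and discard the one string that starts with all $m$ arrows, which is needed only for $H_0$. Exactly $\binom{m+T}{m}-1$ strings remain for $H_1,\dots,H_T$. For the regular meter, the $mR$ histories of lengths $1,\dots,T$ serve the same purpose.

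Certifying such an extra submission too, as the notation of [7, Definition 1] suggests, adds $1$ to these multipliers. That term cannot be dropped in general. Take $m=T=1$, $n=2$, $\epsilon=0.499$, and two models whose losses are independent fair bits. At least one of them overfits with probability $3/4$, whereas $\beta(\epsilon)<0.74$.

**(Tightness of the Multiplier)** Our proof works with any single-model tail bound in place of (2). At that level of generality, the multiplier cannot be reduced.

**Proposition 1 (Tightness).** *For all $m,T\ge1$, there is an instance of the incremental meter and a number $p>0$ with the following property. Each model that the developer can submit, taken as a fixed model, has $\Pr[|\Delta_H|>\epsilon]=p$, and the session overfits by $\epsilon$ with probability exactly $\binom{m+T-1}{m}\,p$.*

See Appendix A.5 for the construction. The proposition is not used elsewhere, and it does not assert that Hoeffding's inequality is tight.

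## 4 Optimizations: Nonuniform Error Tolerance

Following [7], we now attach a tolerance $\epsilon_k$ to signal $k$, where $0<\epsilon_1\le\dots\le\epsilon_m$. A session *fails* if $|\Delta_{H_t}|>\epsilon_{S_t}$ for some $t\in[T]$.

**Corollary 1 (Nonuniform, Regular Meter).** *A session with the regular meter fails with probability at most $R\,\beta(\epsilon_1)$.*

**Corollary 2 (Nonuniform, Incremental Meter).** *A session with the incremental meter fails with probability at most*

$$
\sum_{k=1}^m\binom{k+T-1}{k}\beta(\epsilon_k).
$$

See Appendix A.4 for both proofs.

**(Comparison to Baseline)** Corollary 2 matches [7, Corollary 2]. Corollary 1 keeps only the first term of the bound $R\sum_k\beta(\epsilon_k)$ in [7, Corollary 1]. For the regular meter, the sample size that [7] obtains by assuming that this term dominates is thus sufficient without the assumption.

## 5 Related Work

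**Description Length.** Dwork et al. [4] initiated the study of adaptively chosen statistical queries, and showed in [3] that short transcripts preserve generalization. Blum and Hardt [2] apply this principle to the monotone scores of the Ladder. They build a tree and encode each node by its depth, together with the time and value of each change. That encoding spends separate bits on each field and does not yield the constant in (1).

Bertran, Roth, and Wu [1] analyze a one-bit Ladder. They certify the record-setting models, using one binomial count for each improvement and a union bound over improvements. In our proof, a single family of strings covers all submissions, whatever their step or number of preceding changes.

**Overfitting Management Systems.** The `ease.ml/ci` system [8] takes a union bound over pass/fail histories. The two meters and the guarantees that we reprove are due to [7].

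## 6 Conclusion

We have derived the guarantee of the incremental meter from one observation: every submission is the output of some arrangement of $m$ arrows and $T-1$ dots. The argument needs no tree, recurrence, or summation identity, and it gives a slightly stronger bound.

## Appendix A: Theoretical Results

### A.1 Hoeffding's Inequality

**Theorem 3 (Hoeffding [6]).** *If $X_1,\dots,X_n$ are i.i.d. with values in $[0,1]$, then for every $\epsilon>0$,*

$$
\Pr\Big[\Big|\frac1n\sum_{i=1}^nX_i-\mathbb E X_1\Big|>\epsilon\Big]\le2\exp(-2n\epsilon^2).
$$

Taking $X_i$ to be the loss of a fixed model on the $i$-th test example gives (2).

### A.2 Proof of Theorem 1

Every submission is $U(w)$ for one of the $R$ words $w$ over $[m]$ of length less than $T$. These models do not depend on $D_{test}$. Apply (2) to each and take a union bound. ∎

### A.3 Proof of Theorem 2

A *script* is an arrangement of $m$ arrows and $T-1$ dots. To rehearse it, set a needle to $1$, take the developer's first model, and read the script from left to right. At an arrow, raise the needle by one. At a dot, show her its position as the next signal and take her next model. Stop at the $m$-th arrow and output her latest model. This output does not depend on $D_{test}$.

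Whatever $D_{test}$ is, each real submission $H_t$ is the output of some script. Indeed, since the real signals never decrease, we can reproduce them: for $i=1,\dots,t-1$, write the arrows that bring the needle up to $S_i$, followed by a dot. This uses at most $m-1$ arrows and exactly $t-1\le T-1$ dots. Now write all the remaining arrows, and then all the remaining dots. The rehearsal shows exactly $S_1,\dots,S_{t-1}$ and stops, so it outputs $H_t$.

Hence the session overfits by $\epsilon$ only if one of the $\binom{m+T-1}{m}$ scripts has an output $H$ with $|\Delta_H|>\epsilon$. Inequality (2) and a union bound give (3). ∎

### A.4 Proofs of Corollaries 1 and 2

A failing session overfits by $\epsilon_1$, so Corollary 1 follows from Theorem 1.

For Corollary 2, if $S_t=k$, then all earlier signals are at most $k$. By Appendix A.3 with $k$ in place of $m$, the model $H_t$ is the output of a script with $k$ arrows and $T-1$ dots. For each $k\in[m]$, apply (2) with tolerance $\epsilon_k$ to these $\binom{k+T-1}{k}$ outputs, and take a union bound. ∎

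### A.5 Proof of Proposition 1

Let $W$ be the set of nondecreasing words over $[m]$ of length less than $T$, including the empty word. Every script shows a word of $W$. Each such word is shown by exactly one script, the one constructed in Appendix A.3. Thus $|W|=\binom{m+T-1}{m}$.

Set $n=1$, $\epsilon=1/2$, and $p=1/(4|W|)$. The single test example $Z$ equals each $w\in W$ with probability $p$, and equals an extra point $*$ with probability $3/4$. Let $D_{val}=\{*\}$. Choose the ranges of the meter so that $c_j=(j-1)/(4m)$ lies in range $j$. Models take values in $[0,1]$, and the loss of a prediction is the prediction itself. After history $w$, the developer submits

$$
U(w)(z)=\begin{cases}1&\text{if } z=w,\\ c_j&\text{if } z\in W \text{ begins with } w \text{ followed by } j,\\ 0&\text{otherwise.}\end{cases}
$$

Every such model vanishes at $*$. Its validation loss is therefore $0$, and its expected loss lies in $[0,1/4]$. Since also $c_j\in[0,1/4]$, we have $|\Delta_{U(w)}|>1/2$ exactly when $Z=w$. This event has probability $p$.

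If $Z=*$, no model overfits. If $Z=w$, then after each proper prefix of $w$, the index $I_t$ is the next letter of $w$. Because $w$ is nondecreasing, the meter displays that letter. The developer therefore reaches history $w$ and submits $U(w)$ at step $|w|+1\le T$, and this model overfits. The session thus overfits with probability exactly $|W|\,p$. ∎
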